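# Polarized Ensemble Kalman Inversion: Sharp Cluster Decoupling over the Whole Run for Nonlinear Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polarized ensemble Kalman inversion (PEKI) searches for several solutions of an inverse problem at once by giving each particle its own kernel-weighted covariances. Yang and Wu proved that distant clusters have an exponentially small effect on a single update. We bound their effect on the whole run. For a nonlinear forward map and finite clusters started near nondegenerate, data-consistent solutions, each particle stays within $O(e^{-d^2/2\kappa^2})$ of the path it would follow without the other clusters. Here $d$ is the separation and $\kappa$ is the polarization radius. The error does not accumulate over a number of iterations of order $e^{d^2/\kappa^2}$, during which each cluster contracts onto its own solution at the rate $n^{-1/2}$. Perturbed observations are covered at the cost of a factor polynomial in the data dimension and in logarithms. A four-particle example attains the error bound, and loses a solution when the run is longer by only a polylogarithmic factor. These results show how the radius must depend on the noise level. They also give a shrinking radius for which deterministic PEKI converges to all tracked exact solutions.

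## 1. Introduction

Indirect measurements often fail to determine the parameters of a model uniquely. Symmetry, sparse sensing and nonlinearity can each produce well-separated parameter values that explain the data equally well. A useful solver should then report all of them.

Ensemble Kalman inversion (EKI) [10] needs no derivatives and evaluates the forward model in parallel. However, it moves all particles with one gain, which mixes information from different solutions. The PEKI method of Yang and Wu [17] instead computes a gain for each particle from Gaussian weights of radius $\kappa$.

The main result of [17, Propositions 3.5–3.6 and Corollary 3.7] compares one PEKI update with the update obtained by deleting all particles outside a cluster. Both updates start from the same ensemble, and the separation of the clusters at that iteration is an input to the bound. The result leaves open whether the clusters remain separated, whether the errors accumulate, and whether the particles approach solutions. The contraction results of [17] also concern one step, and they assume a linear forward map, which cannot have several isolated solutions.

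We answer these questions for nonlinear maps near nondegenerate solutions. Our contributions are the following.

- We sharpen the one-step bound of [17] under the same hypotheses (Proposition 3.1).
- We prove decoupling of entire trajectories, together with contraction of every cluster onto its solution (Theorem 3.3). The result holds for finite ensembles in discrete time, without inflation, and with or without perturbed observations.
- For the deterministic method, we show that the error bound is optimal up to a constant and that the separation condition is optimal up to one logarithm (Proposition 5.1).
- We derive a noise-dependent rule for the radius, and a radius schedule that gives convergence for all time (Section 4).

Section 2 discusses earlier work, and Section 3 states the algorithm and the bounds. Section 4 treats the choice of radius, Section 5 gives the example, and Section 6 concludes. All proofs are in the appendices.

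## 2. Related Work

### 2.1. Particle-dependent covariances

Member-wise local updates appear in the iterative local updating ensemble smoother [18]. Smooth kernel weights were used for sampling by Reich and Weissmann [12], for rare event estimation by Wagner, Papaioannou and Ullmann [16], and for consensus-based dynamics by Bungert, Roith and Wacker [1]. Wacker [15] related locally weighted ensemble statistics to derivatives of the forward map in a mean-field, small-bandwidth limit.

The closest work is [17]. We take from it the algorithm, the comparison with cluster-restricted updates, and the pairwise covariance formula (3.2). We know of no earlier trajectory-level decoupling or convergence theorem for this method with a nonlinear forward map.

### 2.2. Long-time analysis of ensemble methods

For linear EKI, Schillings and Stuart [13] found the algebraic rate of ensemble collapse. Qian and Beattie [11] analyzed the discrete iteration through a recursion for reciprocal eigenvalues, and (B.4) below is a matrix form of that recursion with noise. The nonlinear convergence results in [2, 14] use inflation or localization across coordinates, with a gain shared by all particles.

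We treat a sample covariance as a perturbed Riccati recursion, following Del Moral and coauthors [4, 5, 6]. Cheng, Sanz-Alonso and Waniorek [3] obtain time-uniform bounds for linear systems whose spatial blocks are weakly coupled. In PEKI the weak coupling is between groups of particles, and the mechanism we exploit requires several solutions of a nonlinear problem.

Exponentially long-lived clusters are also known in self-attention dynamics [8]. Gaussian-mixture Kalman methods such as [7] approach multimodality differently and are not studied here.

## 3. Methodology

### 3.1. The inverse problem

We seek $\theta\in\mathbb R^{d_\theta}$ from data $y\in\mathbb R^{d_y}$, given a measurable forward map $\mathcal G$ and a noise covariance $\Gamma\succ0$. The misfit is
$$\Phi(\theta)=\tfrac12\|\Gamma^{-1/2}(\mathcal G(\theta)-y)\|^2 .$$
Unmarked norms are Euclidean norms or operator norms.

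### 3.2. The full and decoupled iterations

Let $\theta^{(1)},\dots,\theta^{(J)}$ be the current ensemble and $g^{(j)}=\mathcal G(\theta^{(j)})$. Particle $i$ uses the weights
$$\widetilde w_{ij}=\exp\Big(-\frac{\|\theta^{(i)}-\theta^{(j)}\|^2}{2\kappa^2}\Big),\qquad w_{ij}=\frac{\widetilde w_{ij}}{\sum_l\widetilde w_{il}} .$$
A fixed non-Euclidean metric reduces to this case by a linear change of variables. With the weighted means $\bar\theta_i$ and $\bar g_i$, put
$$C_i^{\theta g}=\frac{\sum_jw_{ij}(\theta^{(j)}-\bar\theta_i)(g^{(j)}-\bar g_i)^\top}{1-\sum_jw_{ij}^2},$$
and define $C_i^{gg}$ in the same way. For a fixed matrix $R\succ0$, the PEKI iteration is
$$\theta^{(i)}_{n+1}=\theta^{(i)}_n+K_{i,n}\big(y+\xi_n^{(i)}-g_n^{(i)}\big),\qquad K_{i,n}=C_{i,n}^{\theta g}(C_{i,n}^{gg}+R)^{-1},\qquad 0\le n<N. \tag{3.1}$$

In the *deterministic* case $\xi_n^{(i)}=0$. In the *perturbed* case the $\xi_n^{(i)}$ are independent $\mathcal N(0,\Xi)$ vectors with $\Xi\preceq R$. The choice in [17] is $R=N\Gamma+\lambda I$ and $\Xi=N\Gamma$. We regard the initial ensemble as fixed.

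Expanding the products gives the pairwise formula [17, Appendix A]
$$C_i^{\theta g}=\frac12\sum_{j<l}\pi_{jl}\,(\theta^{(j)}-\theta^{(l)})(g^{(j)}-g^{(l)})^\top,\qquad \pi_{jl}=\frac{\widetilde w_{ij}\widetilde w_{il}}{\sum_{j'<l'}\widetilde w_{ij'}\widetilde w_{il'}}, \tag{3.2}$$
and likewise for $C_i^{gg}$.

Partition the indices into $M\ge2$ clusters $I_1,\dots,I_M$ of sizes $J_r\ge2$, and let $J_*=\min_rJ_r$. For $i\in I_r$, let $K_{i,r}$ be the gain computed from the particles of $I_r$ alone. The *decoupled run* $\widetilde\theta_n^{(i)}$ applies (3.1) to each cluster separately at every step. It has the same initial ensemble and the same perturbations as the *full run* $\theta_n^{(i)}$.

### 3.3. Decoupling properties

We first treat one step from an arbitrary ensemble, and then the whole run.

#### 3.3.1. One step

Fix $i\in I_r$. Let $R_\theta$ and $R_g$ be the diameters of $\{\theta^{(j)}\}$ and $\{g^{(j)}\}$, and let $\mu=\lambda_{\min}(R)$. Write $\varepsilon=\sum_{j\notin I_r}w_{ij}$ and $D=1-\sum_{j\in I_r}w_{ij}^2/(1-\varepsilon)^2$. The bound of [17, Proposition 3.6] is
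$$\|K_i-K_{i,r}\|\le\frac{\varepsilon}{(1-\varepsilon)^2D}\,\frac{R_\theta R_g}{\mu}\Big(2+\frac{R_g^2}{\mu}\Big). \tag{3.3}$$
Let $\pi\le1$ be the sum of the $\pi_{jl}$ over pairs not contained in $I_r$.

**Proposition 3.1 (One-step gain decoupling).** *For every forward map, ensemble and radius,*
$$\|K_i-K_{i,r}\|\le\pi\,\frac{R_\theta R_g}{\mu}\Big(1+\frac14\min\Big\{\frac{R_g}{\sqrt\mu},\frac{R_g^2}{\mu}\Big\}\Big),\qquad \pi\le2\min\Big\{\frac{\varepsilon}{(1-\varepsilon)^2D},\ \frac{\sum_{j\notin I_r}\widetilde w_{ij}}{\sum_{j\ne i}\widetilde w_{ij}}\Big\}.$$

This implies (3.3). It remains bounded as $D\to0$, and it grows quadratically rather than cubically in $R_g$. The proof uses only $0<\widetilde w_{ij}\le\widetilde w_{ii}=1$. We may therefore apply the proposition in any affine coordinates while keeping the original weights.

#### 3.3.2. The whole run

Let $F=R^{-1/2}(\mathcal G-y)$, and associate a point $\theta_r^*$ with each cluster. Set
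$$A_r=DF(\theta_r^*),\qquad H_r=A_r^\top A_r,\qquad \|v\|_r=\|A_rv\| .$$
Let $\widehat C_{r,n}$ be the unweighted sample covariance of cluster $r$ in the full run, with denominator $J_r-1$. Given an initial scale $0<\sigma_0\le1$, define
$$\sigma_n=(\sigma_0^{-2}+n)^{-1/2}.$$

**Assumption 3.2.** There are $\beta\ge1$ and $\varrho>0$ such that the following hold for every $r$.

1. *Nondegeneracy.* $A_r$ is injective. On $B_r=\{\theta:\|\theta-\theta_r^*\|_r\le\varrho\}$, the map $F$ is continuously differentiable and
$$\|(DF(\theta)-A_r)v\|\le\varrho^{-1}\|\theta-\theta_r^*\|_r\|v\|_r\quad\text{for all }v.$$
2. *Consistency with the data.* $\|F(\theta_r^*)\|\le\beta\sigma_N$.
3. *Initialization.* $\|\theta_0^{(i)}-\theta_r^*\|_r\le\beta\sigma_0$ for $i\in I_r$, and $\widehat C_{r,0}\succeq\beta^{-2}\sigma_0^2H_r^{-1}$.

Condition 1 holds for small $\varrho$ if $\mathcal G$ is $C^2$ with injective Jacobian at $\theta_r^*$. Condition 2 allows noisy data, and $\theta_r^*$ need not be a critical point of $\Phi$. For example, if $R=N\Gamma$ and $\sigma_0^{-2}\le N$, it follows from $\Phi(\theta_r^*)\le\beta^2/4$.

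Let $a$ be the smallest singular value among the $A_r$. Let $d$ be the smallest Euclidean distance between two of the sets $B_r$, and let $\Lambda$ be the largest diameter of $B_1\cup\dots\cup B_M$ in the norms $\|\cdot\|_r$. The *coupling strength* is
$$\gamma=\gamma(\kappa)=\frac{J}{J_*}\,\Lambda\,\exp\Big(-\frac{d^2}{2\kappa^2}\Big).$$
Put $\ell=1$ in the deterministic case. In the perturbed case, fix $\delta\in(0,1)$ and put $\ell=d_y+\log(JN/\delta)$.

**Theorem 3.3 (Decoupling and contraction over the whole run).** *There are an absolute constant $p$ and a constant $c_\beta$, depending only on $\beta$, with the following property. Let $Q_*=c_\beta\ell^p$. Suppose that Assumption 3.2 holds and that*
$$Q_*\sigma_0\le\min\{\varrho,a\kappa\},\qquad Q_*\gamma\le\sigma_N . \tag{3.4}$$
*In the perturbed case, suppose also that $J_*\ge Q_*$. Then, simultaneously for all $n\le N$, all $r$ and all $i\in I_r$,*
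$$\|\theta_n^{(i)}-\widetilde\theta_n^{(i)}\|_r\le Q_*\gamma, \tag{3.5}$$
$$\|\theta_n^{(i)}-\theta_r^*\|_r\le Q_*\sigma_n, \tag{3.6}$$
$$\frac{\sigma_n^2}{8\beta^2}H_r^{-1}\preceq\widehat C_{r,n}\preceq3\beta^2\sigma_n^2H_r^{-1}. \tag{3.7}$$
*These bounds always hold in the deterministic case, and they hold with probability at least $1-\delta$ in the perturbed case.*

In the deterministic case, $Q_*$ depends only on $\beta$. The bound (3.5) for the whole run then has the same exponential factor as the one-step bound of [17], with no growth in $n$. The lower bound in (3.7) shows that the rate in (3.6) is exact.

**Remark 3.4 (Length of the run).** For fixed $R$ and exact solutions, the second condition in (3.4) permits $N$ of order $(Q_*\gamma)^{-2}$. The exponential scale is thus $e^{d^2/\kappa^2}$, the square of the inverse cross-cluster weight.

The reason is that all solutions fit the same data. Distant particles therefore have outputs that differ by only $O(\sigma_n)$. Their contribution to the gain is $O(\gamma\sigma_n)$, whereas the gain itself has size $\sigma_n^2$. Summing one-step errors would still lose a factor $\log(\sigma_0/\sigma_N)$ in the deterministic case and $1/\sigma_N$ in the perturbed case, and would ignore their propagation. The proof shows that earlier errors contract together with the cluster.

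**Remark 3.5 (Scope).** The theorem is local. It covers clusters that are narrow compared with $\kappa$, which is the regime singled out in [17, Remark 3.15]. It can be started at any iteration where its hypotheses hold, but it does not describe how clusters form from a broad prior. The condition $\sigma_0\le1$ restricts the step size, and condition 3 requires $J_r>d_\theta$. We have not optimized $p$.

## 4. Choice of the Polarization Radius

### 4.1. Upper guideline

The second condition in (3.4) reads
$$\kappa\le\frac{d}{\sqrt{2\log\big(Q_*J\Lambda/(J_*\sigma_N)\big)}} . \tag{4.1}$$
To interpret it, take $\Gamma=\varsigma^2I$, $R=N\Gamma$ and $\sigma_0^{-2}\le N$. Then $a=a_0/(\varsigma\sqrt N)$ and $\Lambda=\Lambda_0/(\varsigma\sqrt N)$, where $a_0$ and $\Lambda_0$ depend only on the Jacobians $D\mathcal G(\theta_r^*)$ and the sets $B_r$. Theorem 3.3 gives
$$\|\theta_n^{(i)}-\widetilde\theta_n^{(i)}\|\le Q_*\frac{J\Lambda_0}{J_*a_0}e^{-d^2/2\kappa^2},\qquad \|\theta_N^{(i)}-\theta_r^*\|\le\frac{Q_*\varsigma}{a_0}.$$
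Every tracked solution is thus recovered to the noise level.

Since $\Lambda/\sigma_N$ is comparable to $\Lambda_0/\varsigma$, the limit (4.1) behaves like $d/\sqrt{2\log(1/\varsigma)}$ for small noise. The heuristic in [17, Section 4.1] is about one third of the separation and does not involve the noise. Section 5 shows that a dependence on the noise is necessary in general.

### 4.2. Lower guideline

The first condition in (3.4) requires $\kappa\ge Q_*\sigma_0/a$. The radius should therefore exceed a multiple of the initial cluster width. This restriction weakens as the clusters contract, so the radius can be reduced during the run.

### 4.3. Iteration-dependent radius

Varying radii are suggested as future work in [17]. A logarithmic schedule, reminiscent of simulated annealing [9], removes the limit on the number of iterations.

**Corollary 4.1 (Convergence to all tracked solutions).** *Consider the deterministic case with fixed $R$. Assume conditions 1 and 3 of Assumption 3.2 and $\mathcal G(\theta_r^*)=y$ for all $r$. Fix $\vartheta>1$ and $0<\kappa_0\le d$, and use the radii*
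$$\kappa_n^{-2}=\kappa_0^{-2}+\vartheta d^{-2}\log(1+n\sigma_0^2).$$
*There is a constant $Q_*$, depending only on $\beta$ and $\vartheta$, with the following property. If $Q_*\sigma_0\le\min\{\varrho,a\kappa_0\}$ and $Q_*\gamma(\kappa_0)\le\sigma_0$, then (3.6) and (3.7) hold for all $n\ge0$, and*
$$\|\theta_n^{(i)}-\widetilde\theta_n^{(i)}\|_r\le Q_*\gamma(\kappa_0)\,\sigma_n/\sigma_0 .$$

## 5. A Four-Particle Example

Take the deterministic method with $d_\theta=1$, $d_y=2$, $y=0$, $R=I$ and $\kappa=1$. Let $\nu$ be a large constant and $L$ a large separation. Put
$$\bar\gamma=2Le^{-L^2/2},\qquad a=L^{-5},\qquad b=\frac{\bar\gamma}{\nu L^2},\qquad\sigma_0=L\bar\gamma .$$
Let $\mathcal G$ be any smooth map with
$$\mathcal G(\theta)=(\theta,b)\quad(\theta\le2L/3),\qquad\mathcal G(\theta)=(a(\theta-L),0)\quad(\theta\ge3L/4).$$
The solutions are $\theta_1^*=0$ and $\theta_2^*=L$, and the clusters are $\{1,2\}$ and $\{3,4\}$. The four particles start at
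$$-\frac{\sigma_0}2,\qquad\frac{\sigma_0}2,\qquad L+\frac{\sigma_0}{2a},\qquad L+\frac{3\sigma_0}{2a}.$$

Assumption 3.2 holds with $\beta=2$ and $\varrho=L^{-7}$ for every horizon $N$ with $\sigma_N\ge b$. We have $d=L-O(L^{-2})$ and $\Lambda=L+o(1)$, so $\gamma=(1+o(1))\bar\gamma$ as $L\to\infty$. The first condition in (3.4) holds for large $L$, and $\gamma/\sigma_0\to0$.

**Proposition 5.1 (Sharpness and loss of a solution).** *There are absolute constants $\nu,c>0$ such that the following hold for all sufficiently large $L$.*

1. *If $\gamma\le\sigma_n\le\sigma_0/2$, then $\max_{i=1,2}|\theta_n^{(i)}-\widetilde\theta_n^{(i)}|\ge c\gamma$.*
2. *There is an $N$ with $\sigma_N\ge1.7b$ and $\gamma\le2\nu\sigma_N\log(1/\gamma)$ such that all four particles satisfy $\theta_N^{(i)}>L/2$. In contrast, $|\widetilde\theta_N^{(i)}|\le\sigma_N$ for $i=1,2$.*

Part 1 includes horizons to which Theorem 3.3 applies, so (3.5) is optimal up to its constant. Part 2 shows that the theorem fails if $Q_*\gamma\le\sigma_N$ is relaxed by a factor of order $\log(1/\gamma)$. In this example the right side of (4.1) tends to $1=\kappa$. Hence (4.1) cannot be enlarged by any fixed factor greater than one.

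The run in part 2 is the deterministic algorithm of [17] with $\Gamma=I/N$ and $\lambda=0$. The lost solution has misfit $\Phi(\theta_1^*)=Nb^2/2<1/5$, so it fits the data well within the noise. The second cluster first compresses the first one until its own covariance is negligible. The remaining cross-cluster term then carries the first cluster away.

## 6. Conclusions

Near nondegenerate solutions of a nonlinear problem, exponential suppression of cross-cluster effects holds for entire PEKI trajectories, and every cluster contracts onto its solution. The guarantee lasts until the cluster width reaches the coupling strength. Shortly beyond that point a solution can be lost, so the radius must decrease with the noise level or during the run.

Cluster formation from a broad prior, rank-deficient Jacobians, and the logarithmic gap in Proposition 5.1 remain open.

## Appendix A. Proof of the one-step bound

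*Proof of Proposition 3.1.* Let $C_{i,r}^{\theta g}$ and $C_{i,r}^{gg}$ be the cluster-restricted covariances. By (3.2),
$$C_i^{\theta g}=(1-\pi)C_{i,r}^{\theta g}+\pi C_{\rm out}^{\theta g},$$
where $C_{\rm out}^{\theta g}$ is the corresponding average over the remaining pairs. Both matrices on the right have norm at most $R_\theta R_g/2$. The same decomposition holds for $C_i^{gg}$, with positive semidefinite matrices of norm at most $R_g^2/2$. The differences between the full and restricted covariances therefore satisfy
$$\|\Delta^{\theta g}\|\le\pi R_\theta R_g,\qquad\|\Delta^{gg}\|\le\pi R_g^2/2 .$$
Moreover,
$$K_i-K_{i,r}=(\Delta^{\theta g}-K_{i,r}\Delta^{gg})(C_i^{gg}+R)^{-1}.$$

Clearly $\|K_{i,r}\|\le R_\theta R_g/(2\mu)$. By (3.2) we can also write $C_{i,r}^{\theta g}=XY^\top$ and $C_{i,r}^{gg}=YY^\top$ with $\|X\|\le R_\theta$. The singular value decomposition of $R^{-1/2}Y$ gives $\|Y^\top(YY^\top+R)^{-1}\|\le1/(2\sqrt\mu)$. Hence $\|K_{i,r}\|\le R_\theta/(2\sqrt\mu)$, and the gain bound follows.

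With normalized weights, the pairs inside $I_r$ have total weight $(1-\varepsilon)^2D/2$, and the other pairs have total weight at most $\varepsilon$. This gives the first bound on $\pi$.

For the second, let $S=\sum_{j\ne i}\widetilde w_{ij}$. The total unnormalized weight of all pairs is
$$\tfrac12\Big[(1+S)^2-1-\sum_{j\ne i}\widetilde w_{ij}^2\Big]\ge\tfrac12S(1+S).$$
The pairs not contained in $I_r$ contribute at most $(1+S)\sum_{j\notin I_r}\widetilde w_{ij}$. ∎

## Appendix B. Proof of decoupling over the whole run

### B.1. A statement for variable radii

In this appendix, $c$ denotes a constant depending only on $\beta$, and $Q$ denotes a quantity $c\ell^p$ with $p$ absolute. Both may change from line to line. Numbered $Q$'s are fixed quantities of the same form. Let $\chi=1$ in the perturbed case and $\chi=0$ otherwise. Since $\sigma_0\le1$, we have $\sigma_{n+1}\ge\sigma_n/\sqrt2$, and comparison with integrals gives
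$$\sum_{k<n}\sigma_k\le\frac2{\sigma_n},\qquad\sum_{k\ge0}\sigma_k^3\le3\sigma_0,\qquad\sum_{k>n}\sigma_k^4\le\sigma_n^2,\qquad\chi\sum_{k\le N}\sigma_k^2\le\ell . \tag{B.1}$$
For a nonnegative sequence $\alpha$, define the nondecreasing sequence
$$[\alpha]_n=\max_{k<n}\alpha_k+\sum_{k<n}\alpha_k\sigma_k^2,\qquad[\alpha]_0=0 .$$
Allow prescribed radii $\kappa_n$, and set
$$\gamma_n=\gamma(\kappa_n),\qquad E_n=[(\gamma_k/\sigma_k)_k]_n,\qquad\eta_n=\frac{\sigma_n}{\varrho}+\frac{\sigma_n^2}{a^2\kappa_n^2}+\frac{\chi}{\sqrt{J_*}} .$$

**Proposition B.1.** *There is a $Q$ with the following property. Under Assumption 3.2, if $[\eta]_N+E_N\le1/Q$, then (3.7) and the bounds*
$$\|\theta_n^{(i)}-\widetilde\theta_n^{(i)}\|_r\le Q\sigma_nE_n,\qquad\|\theta_n^{(i)}-\theta_r^*\|_r\le Q\sigma_n$$
*hold for all $n\le N$, $r$ and $i\in I_r$. In the perturbed case this is true with probability at least $1-\delta$.*

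*Proof of Theorem 3.3.* For constant $\kappa$, (B.1) gives
$$E_n\le\frac{3\gamma}{\sigma_n},\qquad[\eta]_N\le\frac{4\sigma_0}{\varrho}+\frac{4\sigma_0^2}{a^2\kappa^2}+\frac{2\chi\ell}{\sqrt{J_*}} .$$
Apply Proposition B.1, with $Q_*$ a large multiple of $(\ell Q)^2$. ∎

*Proof of Corollary 4.1.* Here $\gamma_n=\gamma_0(\sigma_n/\sigma_0)^\vartheta$ and $\kappa_n^{-2}\le2\vartheta\kappa_0^{-2}\sigma_0/\sigma_n$. For every $N$, it follows that
$$E_N\le\Big(2+\frac2{\vartheta-1}\Big)\frac{\gamma_0}{\sigma_0},\qquad[\eta]_N\le\frac{4\sigma_0}\varrho+\frac{8\vartheta\sigma_0^2}{a^2\kappa_0^2}.$$
Since $\ell=1$, Proposition B.1 applies with the same constant for all $N$. ∎

The rest of this appendix proves Proposition B.1.

### B.2. Noise and local coordinates

Let $\zeta_{i,n}=R^{-1/2}\xi_n^{(i)}$, whose covariance is at most $I$. Gaussian concentration gives $\mathbb P(\|\zeta_{i,n}\|>\sqrt{d_y}+t)\le e^{-t^2/2}$. Thus all the $\zeta_{i,n}$ have norm at most $3\sqrt\ell$, except with probability $\delta/2$.

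From now on, replace any $\zeta_{i,n}$ of larger norm by zero. This changes the runs only on that exceptional event. The new vectors are independent, identically distributed, bounded and centered, with covariance $\Sigma_\zeta\preceq I$. Write $\mathbb E_n$ for expectation conditional on the perturbations before step $n$.

We use the Azuma–Hoeffding inequality. A real martingale started at zero, with increments bounded by constants $c_k$, exceeds $t(\sum c_k^2)^{1/2}$ in absolute value with probability at most $2e^{-t^2/2}$. Since $d_\theta\le d_y\le\ell$ in the perturbed case, applying it entrywise gives the following.

> **(AH)** A martingale sum with values in $\mathbb R^{d_\theta}$ or $\mathbb R^{d_\theta\times d_\theta}$, whose increments have norms at most $c_k$, has norm at most $Q(\sum c_k^2)^{1/2}$, except with probability $\delta/(10JN)$.

We apply (AH) at most $5JN$ times. In the deterministic case all martingale sums vanish.

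Fix a cluster $r$ and let $U=A_rH_r^{-1/2}$, so that $U^\top U=I$. Use the coordinate
$$x=U^\top\big(F(\theta_r^*)+A_r(\theta-\theta_r^*)\big).$$
Distances in $x$ equal distances in $\|\cdot\|_r$, and $\|\theta-\theta_r^*\|_r\le\|x\|+\beta\sigma_N$. On $B_r$,
$$F=b_r+Ux+q(x),\qquad U^\top b_r=0,\qquad\|b_r\|\le\beta\sigma_N, \tag{B.2}$$
where $b_r=(I-UU^\top)F(\theta_r^*)$ and
$$\|q\|\le\|\theta-\theta_r^*\|_r^2/\varrho,\qquad\|Dq\|\le\|\theta-\theta_r^*\|_r/\varrho .$$
For $X=(x_i)_{i\in I_r}$, write $\|X\|=\max_i\|x_i\|$ and let $\operatorname{cov}X$ be the sample covariance. The initial cluster $X_0$ and its covariance $C_0$ satisfy
$$\|X_0\|\le2\beta\sigma_0,\qquad\beta^{-2}\sigma_0^2I\preceq C_0\preceq2\beta^2\sigma_0^2I .$$

### B.3. The reference recursion and its stability

Let $\Sigma=U^\top\Sigma_\zeta U$. For $C\succeq0$, define
$$T(C)=I-(I+C)^{-1},\qquad\Psi(C)=(I+C)^{-1}C(I+C)^{-1}+T(C)\Sigma T(C).$$
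The map $T$ is 1-Lipschitz on the positive semidefinite cone. The map $\Psi$ is a quadratic polynomial in $(I+C)^{-1}$, so $D\Psi$ is Lipschitz on that cone with an absolute constant.

A *run* is an adapted sequence $(X_n,C_n)$, with $C_n\succeq0$, that starts at $(X_0,C_0)$. Its value at time $n+1$ must be determined by the past and by $(\zeta_{j,n})_{j\in I_r}$. Its *defects* $u_{i,n}$ and $V_n$ are defined by
$$x_{i,n+1}=x_{i,n}+T(C_n)(U^\top\zeta_{i,n}-x_{i,n})+u_{i,n},\qquad C_{n+1}=\Psi(C_n)+V_n . \tag{B.3}$$
The full and decoupled iterations are runs, with $C_n=\operatorname{cov}X_n$. The *reference run* $(\bar X_n,\bar C_n)$ has zero defects. In particular, $\bar C_n$ is deterministic.

For $k\le n$, put
$$\Pi_{n,k}=(I+\bar C_{n-1})^{-1}\cdots(I+\bar C_k)^{-1},\qquad\mathcal L_{n,k}=D\Psi(\bar C_{n-1})\cdots D\Psi(\bar C_k),$$
where empty products are identities.

**Lemma B.2 (Propagators).** *We have*
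$$\frac{\sigma_n^2}{4\beta^2}I\preceq\bar C_n\preceq2\beta^2\sigma_n^2I,\qquad\|\Pi_{n,k}\|\le c\frac{\sigma_n}{\sigma_k},\qquad\|\mathcal L_{n,k}\|\le c\frac{\sigma_n^4}{\sigma_k^4}.$$

*Proof.* If $P=C^{-1}$, then $\Psi(C)=(P+I)^{-1}(P+\Sigma)(P+I)^{-1}$. Hence
$$\Psi(C)^{-1}=\Theta(P):=P+2I-\Sigma+(I-\Sigma)(P+\Sigma)^{-1}(I-\Sigma). \tag{B.4}$$
Let $\bar P_n=\bar C_n^{-1}$. Since $0\preceq\Sigma\preceq I$, we have $\bar P_{n+1}\succeq\bar P_n+I$, which gives the upper bound on $\bar C_n$. Then (B.4) gives $\bar P_{n+1}\preceq\bar P_n+(2+2\beta^2)I$, and the lower bound follows.

The definition of $\Psi$ implies $\Pi_{n,k}\bar C_k\Pi_{n,k}^\top\preceq\bar C_n$. Thus $\|\Pi_{n,k}\|^2\le\|\bar C_n\|\|\bar P_k\|$.

Finally, $\|D\Theta(\bar P_j)\|\le1+\|\bar C_j\|^2$, and the product of these numbers is at most $c$ by (B.1). An iterate of $\Psi$ is an iterate of $\Theta$ preceded and followed by inversion. The chain rule gives $\|\mathcal L_{n,k}\|\le c\|\bar C_n\|^2\|\bar P_k\|^2$. ∎

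The reference particles are
$$\bar x_{i,n}=\Pi_{n,0}x_{i,0}+\sum_{k<n}\Pi_{n,k+1}T(\bar C_k)U^\top\zeta_{i,k}.$$
The summands have norm at most $\chi Q\sigma_n\sigma_k$. By (B.1) and $JN$ applications of (AH), there is a $Q_0\ge2\beta$ such that, outside the exceptional events,
$$\|\bar X_n\|\le Q_0\sigma_n\quad\text{for all }n\le N\text{ and all clusters}. \tag{B.5}$$
Set $Q_1=Q_0+2$.

We say that two runs, unprimed and primed, are *$\alpha$-close at step $n$* if the following hold given the past.

- **(a)** For all $i$, $\|\mathbb E_n(u_{i,n}-u'_{i,n})\|\le\alpha\sigma_n^3$. For all $i$ and all possible noise values, $\|u_{i,n}-u'_{i,n}\|\le\alpha\sigma_n^2$.
- **(b)** $\|\mathbb E_n(V_n-V_n')\|\le\alpha\sigma_n^4$.
- **(c)** Changing one $\zeta_{j,n}$ to another possible value changes $V_n-V_n'$ by at most $\alpha\sigma_n^3J_r^{-1/2}$.

Condition (c) is void in the deterministic case.

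**Lemma B.3 (Stability).** *Let $\tau\le N$ be a stopping time and let $\alpha$ be a deterministic nonnegative sequence. For two runs, put*
$$\Delta_n=C_n-C_n',\qquad e_n=\|C_n-\bar C_n\|+\|C_n'-\bar C_n\|.$$
*Suppose that on $\{n<\tau\}$ the runs are $\alpha_n$-close at step $n$, that $\|X_n'\|\le Q_1\sigma_n$, and that $\sum_{k\le n}e_k\le3$. Then, outside the exceptional events of $(J_r+1)N$ applications of (AH), for all $n\le\tau$,*
$$\|X_n-X_n'\|\le Q\sigma_n[\alpha]_n,\qquad\|\Delta_n\|\le Q\sigma_n^2[\alpha]_n,\qquad\sum_{k\le n}\|\Delta_k\|\le Q[\alpha]_n .$$
*The quantity $Q$ does not depend on $\alpha$ or $\tau$.*

*Proof.* We begin with the covariances. Let $W_k=V_k-V_k'$. Since $D\Psi$ is Lipschitz,
$$\Delta_n=\sum_{k<n}\mathcal L_{n,k+1}(\mathcal R_k+W_k),\qquad\|\mathcal R_k\|\le ce_k\|\Delta_k\| .$$
For fixed $n$, consider the sum
$$\sum_{k<n}\mathbf 1_{\{k<\tau\}}\mathcal L_{n,k+1}(W_k-\mathbb E_kW_k).$$
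Reveal the vectors $\zeta_{j,k}$ one at a time. By independence and (c), step $k$ contributes $J_r$ martingale increments, each of norm at most $c\sigma_n^4\sigma_k^{-1}\alpha_kJ_r^{-1/2}$. Since $n\le\sigma_n^{-2}$, the squares of all these bounds sum to at most $c\sigma_n^4[\alpha]_n^2$.

Using (AH), (b) and Lemma B.2, we obtain for $n\le\tau$
$$\frac{\|\Delta_n\|}{\sigma_n^4}\le c\sum_{k<n}e_k\frac{\|\Delta_k\|}{\sigma_k^4}+c\sum_{k<n}\alpha_k+\chi Q\frac{[\alpha]_n}{\sigma_n^2}.$$
The last two terms are nondecreasing in $n$, and $\sum_{k<n}e_k\le3$. The discrete Gronwall inequality gives
$$\|\Delta_n\|\le v_n:=Q\Big(\sigma_n^4\sum_{k<n}\alpha_k+\chi\sigma_n^2[\alpha]_n\Big).$$
The sequence $v_n$ is deterministic. We have $v_n\le Q\sigma_n^2[\alpha]_n$, and the last two inequalities in (B.1) give $\sum_{k\le n}v_k\le Q[\alpha]_n$. This proves both covariance bounds.

Now fix $i$ and let $z_k=x_{i,k}-x'_{i,k}$. By (B.3),
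$$z_{k+1}=(I+\bar C_k)^{-1}z_k+\big(T(\bar C_k)-T(C_k)\big)z_k+f_k,$$
$$f_k=\big(T(C_k)-T(C_k')\big)(U^\top\zeta_{i,k}-x'_{i,k})+u_{i,k}-u'_{i,k}.$$
The event $\{k<\tau,\ \|\Delta_k\|\le v_k\}$ is determined before step $k$. On this event, for $k<n$,
$$\|\mathbb E_kf_k\|\le Qv_k\sigma_k+\alpha_k\sigma_k^3,\qquad\|f_k-\mathbb E_kf_k\|\le\chi Q\sigma_k^2[\alpha]_n .$$
Insert its indicator into $\sum_{k<n}\Pi_{n,k+1}(f_k-\mathbb E_kf_k)$. The increments then have norm at most $\chi Q\sigma_n\sigma_k[\alpha]_n$. By (AH) and (B.1), the sum has norm at most $Q\sigma_n[\alpha]_n$.

For $n\le\tau$, the covariance bound shows that all the indicators equal one. Therefore
$$\frac{\|z_n\|}{\sigma_n}\le c\sum_{k<n}e_k\frac{\|z_k\|}{\sigma_k}+Q[\alpha]_n .$$
A second application of Gronwall's inequality completes the proof. ∎

### B.4. The defects of PEKI

From now on, $(X_n,C_n)$ denotes the full run and $(\widetilde X_n,\widetilde C_n)$ the decoupled run.

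**Lemma B.4 (Defects).** *There is a $Q$ with the following property. Suppose that $n<N$, $\eta_n\le1/Q$, $\gamma_n\le\sigma_n$, and $\|X_n\|,\|\widetilde X_n\|\le Q_1\sigma_n$ in every cluster. Then at step $n$ the decoupled and reference runs are $Q\eta_n$-close. The full and decoupled runs are $\alpha$-close with*
$$\alpha=Q\big(\eta_n\|X_n-\widetilde X_n\|+\gamma_n\big)/\sigma_n .$$

*Proof.* Drop the index $n$. For a function $f$ on the convex set $\{X:\|X\|\le Q_1\sigma\}$, write $f=\mathcal O(t)$ if $f$ is bounded by $Qt$ and has Lipschitz constant at most $Qt/\sigma$. We use three rules:

- $\mathcal O(t)\,\mathcal O(t')=\mathcal O(tt')$.
- An average of functions that are uniformly $\mathcal O(t)$ is $\mathcal O(t)$.
- If $f=\mathcal O(1)$ is symmetric and $f\succeq I/4$, then $f^{-1}=\mathcal O(1)$.

*Step 1: the restricted gain.* Since $\eta$ is small, all particles under consideration lie in $B_r$. By (B.2) and $\sigma_N\le\sigma$,
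$$x_i=\mathcal O(\sigma),\qquad q(x_i)=\mathcal O(\eta\sigma),\qquad F_i:=F(\theta^{(i)})=\mathcal O(\sigma).$$
For $i,j\in I_r$, the exponent in $\widetilde w_{ij}$ is $-\|H_r^{-1/2}(x_i-x_j)\|^2/(2\kappa^2)=\mathcal O(\eta)$. Hence $\widetilde w_{ij}=1+\mathcal O(\eta)$, and we may assume $\widetilde w_{ij}\ge1/2$. The restricted pair probabilities in (3.2) are therefore $\binom{J_r}2^{-1}(1+\mathcal O(\eta))$.

With $C=\operatorname{cov}X=\mathcal O(\sigma^2)$, it follows that
$$C_{i,r}^{xF}=CU^\top+\mathcal O(\eta\sigma^2),\qquad C_{i,r}^{FF}=UCU^\top+\mathcal O(\eta\sigma^2).$$
In the coordinates $(x,F)$, the matrix $R$ becomes $I$. We have $CU^\top(I+UCU^\top)^{-1}=T(C)U^\top$, so the resolvent identity gives
$$K_{i,r}=T(C)U^\top+\mathcal O(\eta\sigma^2)=\mathcal O(\sigma^2). \tag{B.6}$$

*Step 2: formulas for the defects.* Consider an update $x_i^+=x_i+K_i(\zeta_i-F_i)$ whose gains are determined by the past. Since $U^\top b_r=0$,
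$$u_i=\big(K_i-T(C)U^\top\big)(\zeta_i-F_i)-T(C)U^\top q(x_i). \tag{B.7}$$
The perturbations are independent and centered, so
$$\mathbb E_nV=\operatorname{cov}\big((I+C)^{-1}x_i+\mathbb E_nu_i\big)_{i\in I_r}+\frac1{J_r}\sum_{i\in I_r}K_i\Sigma_\zeta K_i^\top-\Psi(C). \tag{B.8}$$
Replacing $\zeta_j$ by $\zeta_j+z$ changes $V$ by
$$\frac1{J_r(J_r-1)}\sum_{l\in I_r\setminus\{j\}}\Big[K_jz(x_j^+-x_l^+)^\top+(x_j^+-x_l^+)z^\top K_j^\top+K_jzz^\top K_j^\top\Big]. \tag{B.9}$$
Insert the restricted gains (B.6). Uniformly in the bounded noise values, we get
$$\mathbb E_nu_i=\mathcal O(\eta\sigma^3),\qquad u_i=\mathcal O(\eta\sigma^2),\qquad\mathbb E_nV=\mathcal O(\eta\sigma^4),\qquad\text{(B.9)}=\mathcal O(\sigma^3/J_r). \tag{B.10}$$
In the perturbed case $\eta\ge J_r^{-1/2}$. The size bounds in (B.10) thus prove the first assertion.

*Step 3: the other clusters.* Every particle of every cluster satisfies $\|F_j\|\le Q\sigma$. Apply Proposition 3.1 in the coordinates $(x,F)$, with
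$$R_\theta\le\Lambda,\qquad R_g\le Q\sigma,\qquad\mu=1,\qquad\pi\le\frac{2Je^{-d^2/2\kappa^2}}{(J_r-1)/2}\le\frac{8\gamma}\Lambda .$$
It shows that the full and restricted gains at $X_n$ differ by at most $Q\gamma\sigma$. Since $\gamma\le\sigma$, both have norm at most $Q\sigma^2$.

By (B.7)–(B.9), replacing the restricted gains by the full gains changes the four quantities in (B.10) by at most
$$Q\gamma\sigma^2,\qquad Q\gamma\sigma,\qquad Q\gamma\sigma^3,\qquad Q\gamma\sigma^2/J_r,$$
respectively. The Lipschitz bounds in (B.10) control the difference between the restricted quantities at $X_n$ and at $\widetilde X_n$. Adding the two contributions proves the second assertion. ∎

### B.5. Closing the estimates

*Proof of Proposition B.1.* Let $Q_2$ be chosen below, and assume $Q_2E_N\le1$. Let $\tau$ be the first $n\le N$ at which one of the following inequalities fails in some cluster, with $\tau=N$ if none fails:
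$$\begin{gathered}\|\bar X_n\|\le Q_0\sigma_n,\qquad\|\widetilde X_n-\bar X_n\|\le\sigma_n,\qquad\|X_n-\widetilde X_n\|\le Q_2\sigma_nE_n,\\ \sum_{k\le n}\|\widetilde C_k-\bar C_k\|\le1,\qquad\sum_{k\le n}\|C_k-\widetilde C_k\|\le1 .\end{gathered} \tag{B.11}$$
All of them hold at $n=0$. For $n<\tau$, the particles of all three runs have norm at most $Q_1\sigma_n$. Lemma B.4 therefore applies when $[\eta]_N+E_N$ is small.

Apply Lemma B.3 to the decoupled and reference runs, with $\alpha_n=Q\eta_n$. Apply it also to the full and decoupled runs, with $\alpha_n=Q(Q_2\eta_nE_n+\gamma_n/\sigma_n)$. In both cases (B.11) gives $\sum_{k\le n}e_k\le3$ for $n<\tau$. Together with (B.5), this uses (AH) at most $JN+2(J+M)N\le5JN$ times. Including the truncation, the total exceptional probability is at most $\delta$.

Outside the exceptional events, for $n\le\tau$,
$$\frac{\|\widetilde X_n-\bar X_n\|}{\sigma_n}+\frac{\|\widetilde C_n-\bar C_n\|}{\sigma_n^2}+\sum_{k\le n}\|\widetilde C_k-\bar C_k\|\le Q_3[\eta]_N,$$
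$$\frac{\|X_n-\widetilde X_n\|}{\sigma_n}+\frac{\|C_n-\widetilde C_n\|}{\sigma_n^2}+\sum_{k\le n}\|C_k-\widetilde C_k\|\le Q_3\big(Q_2[\eta]_N+1\big)E_n .$$
Here $Q_3$ does not depend on $Q_2$. Choose $Q_2=2Q_3$, and require $Q_2([\eta]_N+E_N)\le1/(8\beta^2)$. Then all of (B.11) holds at $n=\tau$. Hence no inequality ever fails, and $\tau=N$.

We conclude that, for all $n\le N$,
$$\|X_n-\widetilde X_n\|\le Q_2\sigma_nE_n,\qquad\|X_n\|\le Q_1\sigma_n,\qquad\|C_n-\bar C_n\|\le\frac{\sigma_n^2}{8\beta^2}.$$
The first two bounds give the particle estimates. The third gives (3.7), by Lemma B.2 and the identity $C_n=H_r^{1/2}\widehat C_{r,n}H_r^{1/2}$. ∎

## Appendix C. Proof of sharpness

*Proof of Proposition 5.1.* Fix $\nu\ge10$ and let $L\to\infty$. Constants in $O(\cdot)$ are absolute, and all $o(1)$ terms are uniform in $n$.

Let $m$ be the mean of the first cluster and let $s=\theta^{(2)}-\theta^{(1)}$. For $j=3,4$, let $u_j=a(\theta^{(j)}-L)$, and let $Z=(u_3+u_4)/2$. Initially $m=0$, $s=Z=\sigma_0$ and $u_4=3u_3$. Call step $n$ *regular* if
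$$\sigma_n\ge b,\qquad0\le m\le3L/5,\qquad0<s\le\sigma_n,\qquad0<u_3<u_4\le2\sigma_n .$$
Put
$$h=2(L-m)e^{-(L-m)^2/2},\qquad\rho=m+\sigma_n,\qquad t=\frac{s^2}{2+s^2},\qquad\omega=L^{-20}.$$
At a regular step, $\bar\gamma\le h\le2Le^{-2L^2/25}$, and all outputs are $O(\rho)$.

*Step 1: one regular update.* Center the kernel at any point $x\in[\theta^{(1)},\theta^{(2)}]$, and call the resulting gain $K(x)$. Both $s$ and the distance of the second cluster from $L$ are exponentially small in $L^2$.

In (3.2), each of the four mixed pairs therefore has probability $e^{-(L-m)^2/2}(1+O(\omega))$ and parameter difference $(L-m)(1+O(\omega))$. Their output differences sum to $4(Z-m,-b)$. Also $\pi_{34}=O(h^2)$ and $1-\pi_{12}=O(h/L)$. Hence
$$C^{\theta g}=\tfrac{s^2}2(1,0)+h(Z-m,-b)+O(\omega h\rho),\qquad C^{gg}=\tfrac{s^2}2\operatorname{diag}(1,0)+O(h\rho^2),$$
and so
$$K(x)=t\,(1,0)+h(Z-m,-b)+O(\omega h\rho).$$

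The logarithmic derivatives of the weights with respect to $x$ are $O(L)$. Since the pair probabilities sum to one, each has derivative $O(h)$. It follows that $K'(x)=O(Lh\rho)$. Averaging and subtracting the updates of the first two particles gives
$$m^+=(1-t)m+h(m^2-Zm+b^2)+O(\omega h\rho^2), \tag{C.1}$$
$$s^+=s\big[1-t-h(Z-m)+O(\omega h\rho+Lh\rho^2)\big]. \tag{C.2}$$

For the second cluster, apply Proposition 3.1 in the coordinate $u=a(\theta-L)$. Here $R_\theta=O(aL)$, $R_g=O(\rho)=O(L)$ and $\pi=O(h/L)$. With $s'=u_4-u_3$, we obtain
$$u_j^+=\frac{u_j}{1+s'^2/2}\big(1+O(L^{-4}h\rho)\big),\qquad j=3,4. \tag{C.3}$$

*Step 2: the second cluster.* Suppose that all steps before $n$ are regular and that
$$S_n:=\sum_{k<n}h_k\rho_k\le L^3 .$$
By (C.3), up to time $n$ the $u_j$ remain positive and $u_4/u_3=3+o(1)$. Thus $s'=(1+o(1))Z$, and
$$(Z^+)^{-2}=\big(Z^{-2}+1+o(1)\big)\big(1+O(L^{-4}h\rho)\big).$$
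Consequently,
$$Z_n=(1+o(1))\sigma_n, \tag{C.4}$$
and the last regularity condition holds at time $n$. Steps 3 and 4 verify the other conditions, and the bound on $S_n$, by induction.

*Step 3: compression.* Let $n_1$ be the first $n$ with $m_n>3b/2$ or $\sigma_n<1.8b$. Suppose that $n<n_1$ and that all steps up to $n$ are regular. At these steps, $h=(1+o(1))\bar\gamma$ and $\rho_k\le2\sigma_k\le2\nu L^3b$. By (B.1),
$$S_{n+1}=O(\bar\gamma/b)=O(\nu L^2).$$
So (C.4) applies, and $Z-m\ge\sigma_n/7$. Equations (C.1) and (C.2) become
$$m^+=\big(1-t-h(Z-m)\big)m+(1+o(1))hb^2, \tag{C.5}$$
$$0<s^+\le s(1-t)(1-\bar\gamma\sigma_n/8). \tag{C.6}$$
In particular $0\le m^+\le m+o(b)$, and
$$s_{n+1}^{-2}\ge(s_n^{-2}+1)(1+\bar\gamma\sigma_n/4). \tag{C.7}$$
Thus $s_{n+1}\le\sigma_{n+1}$, and all steps up to $n_1$ are regular.

While $\sigma_n\ge2.1b$, the inequality $m\le b$ is preserved. Indeed, for fixed $h$ the function $m+h(m^2-Zm+b^2)$ is increasing on $[0,b]$, and its value at $b$ is at most $b-0.09hb^2$. Therefore $\sigma_{n_1}<2.1b$.

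If $n\le n_1$ and $\sigma_n\le2.1b$, then $\sum_{k<n}\sigma_k\ge2(\sigma_n^{-1}-\sigma_0^{-1})\ge0.9/b$. By (C.6),
$$s_n\le e^{-\nu L^2/10}. \tag{C.8}$$
At such times $t\le e^{-2L^2}=o(\bar\gamma b)$.

If $n<n_1$ and $\sigma_n\le1.9b$, then $m^2-Zm+b^2\ge b^2-Z^2/4\ge0.09b^2$. Equation (C.5) gives $m^+\ge m+\bar\gamma b^2/20$. There are at most $O(1/(\bar\gamma b))=o(b^{-2})$ such steps, and each increases $\sigma_n^{-2}$ by one. Hence $\sigma_{n_1}\ge1.85b$, and so $m_{n_1}>3b/2$.

*Step 4: escape.* Let $N$ be the first $n\ge n_1$ at which
$$m_n>3L/5,\qquad s_n>e^{-L^2},\qquad\text{or}\qquad\sigma_n<1.7b .$$
Let $n_1\le n<N$. Suppose inductively that all steps up to $n$ are regular, that $S_n\le L^3$, and that $m_k\ge3b/2$ for $n_1\le k\le n$.

At the steps from $n_1$ to $n$, we have $Z\le2.11b$, so $m^2-Zm+b^2\ge m^2/30$. We also have $\rho\le3m$, $t=o(hm)$ and $hm=o(1)$. By (C.1),
$$m+hm^2/40\le m^+\le(1+o(1))m .$$
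This implies $\log m^+\ge\log m+hm/50$ and $1/m^+\le1/m-\bar\gamma/50$. Summing these three estimates over $n_1\le k\le n$ yields
$$\sum h_km_k^2=O(L),\qquad\sum h_km_k=O(\log(L/b))=O(L^2),\qquad n+1-n_1=O(1/(\bar\gamma b))=o(b^{-2}).$$
Therefore $S_{n+1}=O(\nu L^2)\le L^3$ and $\sigma_{n+1}\ge1.8b$. By (C.2) and (C.8),
$$0<s_{n+1}\le\exp\big(-\nu L^2/10+O(L^2)\big).$$
The implied constant does not depend on $\nu$. Fix $\nu$ so large that the right side is at most $e^{-L^2}$, which is smaller than $\sigma_{n+1}$.

The induction therefore continues until $m_N>3L/5$, with $s_N\le e^{-L^2}$ and $1.7b\le\sigma_N\le2.1b$. At that time all four particles exceed $L/2$. Moreover,
$$\frac\gamma{\sigma_N}\le(1+o(1))\frac{\nu L^2}{1.7}\le2\nu\log\frac1\gamma .$$

In the decoupled run, the first two particles are at $\mp\widetilde s_n/2$, where
$$\widetilde s_{n+1}^{\,-2}=\widetilde s_n^{\,-2}+1+\widetilde s_n^{\,2}/4,\qquad\widetilde s_0=\sigma_0 . \tag{C.9}$$
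Thus $\widetilde s_n\le\sigma_n$, which completes part 2.

*Step 5: the lower bound.* Suppose that $\gamma\le\sigma_n\le\sigma_0/2$. Then $n<n_1$. Let
$$v=\bar\gamma\sigma_n^2\sum_{k<n}\sigma_k^{-1}.$$
Since $n\ge\tfrac34\sigma_n^{-2}$, the number $v$ is comparable to $\bar\gamma/\sigma_n$, and $v\le2$.

From (C.7) and $s_k\le\sigma_k$, we get $s_n^{-2}\ge\sigma_n^{-2}(1+v/4)$. From (C.9) and $\widetilde s_k^{\,2}\le\sigma_k^2=o(\bar\gamma/\sigma_k)$, we get $\widetilde s_n^{\,-2}=\sigma_n^{-2}(1+o(v))$. Hence $\widetilde s_n-s_n$ is at least an absolute positive multiple of $\sigma_nv$, and therefore of $\gamma$. One of the two particles accounts for at least half of this difference, which proves part 1. ∎

## References

[1] L. Bungert, T. Roith and P. Wacker, *Polarized consensus-based dynamics for optimization and sampling*, Math. Program. 211 (2025), 125–155.

[2] N. K. Chada and X. T. Tong, *Convergence acceleration of ensemble Kalman inversion in nonlinear settings*, arXiv:1911.02424.

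[3] X. Cheng, D. Sanz-Alonso and N. Waniorek, *Time-uniform accuracy of ensemble Kalman filters with localization*, arXiv:2609.23927.

[4] P. Del Moral and E. Horton, *A theoretical analysis of one-dimensional discrete generation ensemble Kalman particle filters*, arXiv:2107.01855.

[5] P. Del Moral, B. Nasri and B. Rémillard, *Fluctuations and long-time stability of multivariate ensemble Kalman filters*, arXiv:2601.17392.

[6] P. Del Moral and J. Tugaut, *On the stability and the uniform propagation of chaos properties of ensemble Kalman–Bucy filters*, arXiv:1605.09329.

[7] L. Dovera and E. Della Rossa, *Multimodal ensemble Kalman filtering using Gaussian mixture models*, Comput. Geosci. 15 (2011), 307–323.

[8] B. Geshkovski, H. Koubbi, Y. Polyanskiy and P. Rigollet, *Dynamic metastability in the self-attention model*, arXiv:2410.06833.

[9] B. Hajek, *Cooling schedules for optimal annealing*, Math. Oper. Res. 13 (1988), 311–329.

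[10] M. A. Iglesias, K. J. H. Law and A. M. Stuart, *Ensemble Kalman methods for inverse problems*, Inverse Problems 29 (2013), 045001.

[11] E. Qian and C. Beattie, *The fundamental subspaces of ensemble Kalman inversion*, arXiv:2409.08862.

[12] S. Reich and S. Weissmann, *Fokker–Planck particle systems for Bayesian inference: computational approaches*, SIAM/ASA J. Uncertain. Quantif. 9 (2021), 446–482.

[13] C. Schillings and A. M. Stuart, *Analysis of the ensemble Kalman filter for inverse problems*, SIAM J. Numer. Anal. 55 (2017), 1264–1290.

[14] X. T. Tong and M. Morzfeld, *Localization in ensemble Kalman inversion*, arXiv:2201.10821.

[15] P. Wacker, *Perspectives on locally weighted ensemble Kalman methods*, J. Comput. Appl. Math. 472 (2026), 116756.

[16] F. Wagner, I. Papaioannou and E. Ullmann, *The ensemble Kalman filter for rare event estimation*, arXiv:2106.10062.

[17] H. Yang and J.-L. Wu, *Polarized ensemble Kalman inversion: a derivative-free method for multimodal inverse problems with non-asymptotic analysis*, arXiv:2610.31907.

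[18] J. Zhang, G. Lin, W. Li, L. Wu and L. Zeng, *An iterative local updating ensemble smoother for estimation and uncertainty assessment of hydrologic model parameters with multimodal distributions*, Water Resour. Res. 54 (2018), 1716–1733.
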